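# Low Precision Federated Learning Either Reaches Unanimity or Runs Away

Claude

*Autonomous unpublished manuscript*

## Abstract

Low precision federated learning trains the client models in block floating point and averages them on a high precision server. Its analysis treats the quantization gap as a constant, although the shared exponent makes the gap proportional to the largest weight. We ask where this exponent goes. For bounded, dense gradients in a generic subspace, we prove that almost surely only two outcomes occur. Either training stops at a low precision model where the gradients of all clients vanish, or the weights grow like $T^{1+o(1)}$, where $T$ is the sum of the step sizes. This holds at every bit width from 8 upward, for any numbers of clients and local steps, any moving average, and any nonincreasing, nonsummable step sizes. For linear classification it gives an exact criterion. If a model in the clients' own format separates the pooled data, the hinge loss tends to zero. Otherwise the server's loss grows like $T^{1+o(1)}$ outside polylogarithmically many rounds. Capping the exponent restores an excess loss of the order of one gap.

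## 1 Introduction

Federated learning (FL) trains a model on devices with little memory and bandwidth. Li et al. [1] reduce both costs by keeping every client model in block floating point with stochastic rounding. Only the server's moving average has high precision. They report that 8 bits match full precision. They explain this by the law of large numbers, and they argue that low precision also keeps heterogeneous clients from drifting apart.

Their proof fixes the gap $\delta$ and assumes strong convexity. In the algorithm, however, $\delta$ is set by the largest weight, and an overparameterized loss has flat directions. Together these create a feedback loop. Rounding noise accumulates in the flat directions, which raises the exponent, which enlarges the noise. Heuristically, rounding a small update $\eta g$ adds variance $\delta\eta\|g\|_1$. With $\delta\propto\|w\|$, this suggests that $\|w\|$ grows linearly in $\sum\eta$.

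This calculation does not decide what happens. A multiplicative martingale can tend to zero while its second moment explodes, and the server's averaging reduces the variance of every round. In this paper we determine the almost sure behavior of the whole algorithm.

Our contributions are the following.

- We prove that training either stops at a unanimous model or runs away with growth exponent exactly 1 (Theorem 1). Neither convexity nor smoothness is needed.
- For coercive convex losses, we show that any positive heterogeneity $\Gamma$ forces the second outcome (Corollary 1). More bits, more clients and decaying step sizes do not prevent it.
- For hinge loss classification, we show that low precision local training succeeds if and only if a low precision model already separates all the data (Theorem 2).
- We show that a cap on the exponent removes the effect (Proposition 1).

## 2 Related Work

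**Low Precision Training.** Stochastic rounding on a fixed grid has a bounded error floor [2, 3, 4]. The Markov chain view of small steps is from [3], and the $\ell_1$ variance bound appears in [3, 4]. Kim and Park [5] prove hitting time bounds and lower bounds on the error for quadratics on a finite fixed grid. They use rounding paths of positive probability toward a grid minimizer, an idea that we also use in Appendix B. Nikdan et al. [7] observe divergence without master weights in an experiment with tensor-wise INT4, while their theory assumes rounding errors of bounded variance.

**Low Precision Federated Learning.** The guarantee of [1] fixes the gap, and that of [6] assumes uniformly bounded quantization scales. We show that an uncapped shared exponent can violate such assumptions almost surely. To our knowledge, no earlier work classifies the long-run behavior when the iterates choose their own grid.

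**Recurrence and Transience.** In exact arithmetic, the perceptron stays bounded even on nonseparable data [8]. Our logarithmic potential follows Lamperti's method [9] and the trace condition of Peres, Popov and Sousi [10]. That condition need not hold round by round here, since one coordinate can carry almost all the noise of a round. The reason averaging fails resembles Kimura's observation that the rate of neutral substitution does not depend on the population size [11].

## 3 Preliminary

### 3.1 Federated Learning

We study Algorithm 2 of [1] with equally weighted clients, so $F=\frac1N\sum_kF_k$. In round $r$, the server selects $K$ clients uniformly at random. Each starts from $Q(\bar w_r)$, where these downlink roundings may be independent or shared. Each client then takes $E$ steps
$$x\leftarrow Q(x-\eta_rg),\qquad g=\nabla F_k(x;\xi),$$
with fresh samples $\xi$. From the returned models $x^k$, the server computes exactly
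$$\bar w_{r+1}=\lambda\bar w_r+\alpha\sum_kx^k,\qquad \alpha=\frac{1-\lambda}{K},\quad 0\le\lambda<1.$$
The step sizes are nonincreasing, and $T_r=\sum_{s<r}\eta_s\to\infty$.

### 3.2 Block Floating Point Quantization

For bit width $W$, put $u=2^{2-W}$. The gap of a vector $x\ne0$ is
$$\delta(x)=u\,2^{\lfloor\log_2\|x\|_\infty\rfloor}\in\left(\tfrac u2\|x\|_\infty,\ u\|x\|_\infty\right].$$
The quantizer $Q$ rounds the coordinates independently and without bias to neighboring multiples of $\delta(x)$, and $Q(0)=0$. Until Section 5.4, the exponent is unbounded and nothing is clipped. Define
$$\mathcal M=\{2^em:\ e\in\mathbb Z,\ m\in\mathbb Z^d,\ \|m\|_\infty<2^{W-1}\},$$
and define $\mathcal R$ in the same way with $\|m\|_\infty\le2^{W-1}$. The *$W$-bit models* $\mathcal M$ are the fixed points of $Q$. Every output of $Q$ lies in $\mathcal R$, which contains only finitely many directions.

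Let $q_\delta(t)$ be the variance of rounding the scalar $t$ with gap $\delta$. This function is $\delta$-Lipschitz and at most $\delta^2/4$. Moreover, $\psi_\delta(t)=t^2+q_\delta(t)$ is the piecewise linear interpolant of $t^2$ on $\delta\mathbb Z$, so it is convex. If $\delta'$ divides $\delta$, then $q_{\delta'}\le q_\delta$, and rounding with gap $\delta'$ preserves the expectation of $\psi_\delta$.

## 4 Method

### 4.1 The Running Aggregate

Within a round, we keep one *copy* of $\bar w_r$ with weight $\lambda$ for the server, and one with weight $\alpha$ for each selected client. Their weighted mean $y$ starts at $\bar w_r$ and ends at $\bar w_{r+1}$.

Once the gradient and the gap of a call to $Q$ are known, we update and round its coordinates one at a time. Each such *move* changes one coordinate of $y$ by some amount $t$. Its *flux* is $\varphi=|\mathbb E[t\mid\text{past}]|$. The flux equals $\alpha\eta_r|g_i|$ for a local move and $0$ for a downlink move. A shared downlink move changes all $K$ client copies together.

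### 4.2 The Scale Potential

Let $P$ be the orthogonal projection onto the flat directions (Assumption 1). We measure scale by
$$H(y)=\|Py\|_2^2+(64u)^2\|y\|_\infty^2 .$$
The main estimate, Lemma 4, has two parts. Flux creates variance at a rate that averaging cannot reduce, and no single coordinate receives much of that variance. Together they give $\log H$ a positive drift.

## 5 Theoretical Analysis

### 5.1 Assumptions and Notations

**Assumption 1.** *All stochastic gradients $g$ lie in a subspace $U\subset\mathbb R^d$ and satisfy*
$$10^5\|g\|_\infty\le\|g\|_1\le G.$$
*The projection $P$ onto $U^\perp$ has $P_{ii}\ge\frac12$ for all $i$, and $U$ contains no nonzero rational vector.*

Call a model $z$ *unanimous* if the stochastic gradients of all clients vanish almost surely at $z$. Call it *active* if $\Pr(\|\nabla F_k(z;\xi)\|_1\ge\sigma)\ge\sigma$ for some $k$.

**Assumption 2.** *For some $\sigma>0$, every point of $\mathcal R$ is unanimous or active.*

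**Random Features.** Take any finite set of nonzero inputs $x\in\mathbb R^n$ with any labels. Train a linear model with a Lipschitz loss on the features $Ax$, where $A$ is a $d\times n$ standard Gaussian matrix and $n\le d/4$. Then Assumption 1 holds for $U=\operatorname{range}A$, with probability tending to 1 as $d\to\infty$.

Indeed, by Kashin's theorem [12, 13], there is an absolute $c>0$ such that a uniformly random subspace of dimension at most $d/2$ satisfies $\|g\|_1\ge c\sqrt d\|g\|_2$ throughout, with probability tending to 1. Each $P_{ii}$ is a Beta variable, exponentially concentrated at $1-n/d\ge3/4$. Finally, almost surely no nonzero rational vector lies in $U$ or is orthogonal to a feature.

### 5.2 Long-Run Analysis: General Losses

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $W\ge8$. For all $K,E,\lambda$ and $\bar w_0$, almost surely one of the following occurs.*

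*(a) The run **settles**: from some round on, all client models equal one unanimous $z\in\mathcal M$, and $\bar w_r\to z$.*

*(b) The run **runs away**:*
$$\lim_{r\to\infty}\frac{\log\|\bar w_r\|_\infty}{\log T_r}=1.$$
*Moreover, for each $\nu>0$, in all but $O(\log^3T_r)$ of the rounds $s\le r$ there is an active $z\in\mathcal R$ with $\|\bar w_s-z\|_\infty\le\nu\|\bar w_s\|_\infty$.*

The implied constant is random. In both cases the server loses its extra precision: relative to its norm, its model is close to the clients' grid in almost every round.

We say that *the loss runs away* if $\log F(\bar w_s)/\log T_s\to1$ outside a set of rounds that has $O(\log^3T_r)$ elements up to round $r$.

**Corollary 1.** *Let Assumption 1 hold with unbiased gradients and $W\ge8$, and suppose $U^\perp$ also contains no nonzero rational vector. Let the $F_k$ be convex and differentiable, with $F$ coercive on $U$. If*
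$$\Gamma=\min F-\tfrac1N\textstyle\sum_k\inf F_k>0,$$
*then almost surely the run and the loss run away.*

Here $\Gamma$ is the heterogeneity measure used in [1]. The corollary covers Huber regression, for example, even with exact local gradients.

### 5.3 Long-Run Analysis: Linear Classification

Let each client hold finitely many vectors $b$, each a feature vector multiplied by its label $\pm1$. The loss is $\max(0,1-\langle b,w\rangle)$, with subgradient $0$ at the kink. Minibatches of a fixed size are drawn with replacement. A *separator* is a vector $z$ with $\langle b,z\rangle>0$ for all $b$ of all clients.

**Theorem 2.** *Let Assumption 1 hold, let $W\ge8$, and suppose no $b$ is orthogonal to a nonzero rational vector. For all $K,E,\lambda$ and $\bar w_0$:*

*(a) If $\mathcal M$ contains a separator, then almost surely the run settles and $F(\bar w_r)\to0$.*

*(b) Otherwise, almost surely the run and the loss run away.*

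Thus one conflicting label can turn almost sure convergence into almost sure divergence. A separator that only the server can represent does not help.

### 5.4 Capping the Exponent

For comparison, we adapt the fixed-grid argument of [3].

**Proposition 1.** *Let the $F_k$ be convex, with unbiased subgradients satisfying $\|g\|_1\le G$. Let $R$ be a power of two such that $[-R,R]^d$ contains $\bar w_0$ and a minimizer $w^*$. If every input of $Q$ is clipped to this cube, then*
$$\frac1{T_n}\sum_{r<n}\eta_r\,\mathbb E[F(\bar w_r)-F(w^*)]\le\frac{uRG}2+\frac{\|\bar w_0-w^*\|_2^2+du^2R^2/4}{2(1-\lambda)E\,T_n}+\frac{EG^2\sum_{r<n}\eta_r^2}{T_n}.$$

When $\eta_r\to0$, only the first term remains in the limit.

## 6 Conclusion

With a freely moving shared exponent, disagreement between clients is a permanent source of noise, and the noise coarsens its own grid. Under our assumptions, high precision averaging does not stop this process. Training ends at a low precision model accepted by every client, or it diverges. For convex losses, a cap on the exponent is enough to recover the usual guarantee.

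---

The appendix is organized as follows.

- Section A proves Theorem 1 and Corollary 1.
- Section B proves Theorem 2.
- Section C proves Proposition 1.
- Section D states the limitations.

## A Proofs of Theorem 1

**Notations.** We write $|x|=\|x\|_\infty$, and $\mathcal F_r$ is the history at the start of round $r$. Positive constants $c,C$ may depend on the problem and on $W,K,E,\lambda,\eta_0$, but not on the round or the current model. Note that $u\le1/64$.

**Lemma 1.** *There is $c_0>0$ with the following property. Call round $r$ **promising** if $\Pr(\text{settle}\mid\mathcal F_r)\ge c_0$. If round $r$ is not promising, then with conditional probability at least $c_0$, a gradient with $\|g\|_1\ge\sigma$ is used in round $r$ or $r+1$. Also, the nearest point of $\delta(\bar w_r)\mathbb Z^d$ to $\bar w_r$ is then not a unanimous point of $\mathcal M$.*

*Proof.* Suppose first that $v\in\mathcal M$ is unanimous and $\Pr(Q(\bar w_r)=v)\ge p>0$. All points of the segment from $\bar w_r$ to $v$, except possibly $v$, have the same gap. While all downlinks equal $v$, the offset $\bar w-v$ shrinks by the factor $\lambda$ in each round. So the run settles with probability at least
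$$\prod_{s\ge0}\big(1-\lambda^s(1-p)\big)^{dK}>0.\tag{1}$$

Let $z$ be the nearest grid point, with $z=0$ if $\bar w_r=0$. Each downlink equals $z$ with probability at least $2^{-d}$. If $z$ is active, the required gradient occurs with probability at least $c$. If $z$ is unanimous and in $\mathcal M$, then (1) applies.

In the remaining case, $z$ is unanimous and $z\notin\mathcal M$. Writing $\delta=\delta(\bar w_r)$, we have $|z|=2^{W-1}\delta$, so the first local step rounds $z$ with gap $2\delta$. Define $z'\in\mathcal M$ by shifting each coordinate of $z$ that is an odd multiple of $\delta$ by $\delta$, toward the side where $\bar w_r$ lies. Then $z'$ is a vertex of a closed $\delta$-cell containing $\bar w_r$. With probability at least $c$, all clients receive $z$ and move to $z'$.

If $z'$ is active and $E\ge2$, the next step gives the required gradient with probability at least $c$. Otherwise all clients return $z'$, so $\Pr(Q(\bar w_{r+1})=z')\ge(1-\lambda)^d$. If $z'$ is active, this gives the gradient in round $r+1$. If it is unanimous, (1) applies. □

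Call a round *regular* as long as all copies stay within $3u|\bar w_r|$ of $\bar w_r$.

**Lemma 2.** *(i) Let $2^e\ge2\eta_0G$, and suppose that between two local steps all copies lie in $[-2^e,2^e]^d$. During rounds whose step sizes sum to $s$, a copy leaves this cube with probability at most $Cs/2^e$. At the end of the step in which this first happens, all copies lie in $[-2^{e+1},2^{e+1}]^d$.*

*(ii) If $\eta_r/|\bar w_r|$ is small enough, round $r$ becomes irregular with conditional probability at most $C(\eta_r/|\bar w_r|)^2$.*

*Proof.* Consider an interval whose endpoints are multiples of the current gap. A downlink move cannot leave it, and a local move leaves it with probability at most $\eta_r|g_i|/\text{gap}$.

For (i), an input to $Q$ inside the cube has its output inside the cube. An input outside the cube has norm at most $1.5\cdot2^e$ and gap $u2^e$. Averaging preserves the cube, so a union bound proves the claim.

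For (ii), put $\bar h=u|\bar w_r|$. While the round is regular, the inputs to $Q$ have norms in $[\frac{60}{64},\frac{68}{64}]\cdot|\bar w_r|$. All gaps therefore exceed $\bar h/3$ and divide the largest power of two $\Delta'\le\frac{17}{16}\bar h$. To get farther than $3\bar h>2\Delta'$ from $\bar w_r$, a coordinate must leave its initial $\Delta'$-cell and then cross another multiple of $\Delta'$. Each event has conditional probability at most $C\eta_r/\bar h$. □

**Lemma 3.** *For every $B$ and $r$, almost surely some round $s\ge r$ is promising or has $|\bar w_s|\ge B\eta_s$.*

*Proof.* Let $\beta$ be the probability that no such round exists. Constants here may depend on $B$. Fix $n$. Since $\sum\eta_s=\infty$, there is $r_1\ge r$ with $\eta_{r_1+2n}\ge\eta/2$, where $\eta=\eta_{r_1}$. Follow $n$ consecutive pairs of rounds from $r_1$, and stop before any pair whose first round is of a kind named in the lemma. All models in the pairs followed have norm at most $C\eta$.

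If $\|g\|_1\ge\sigma$ at such a model $z$, then $z-\eta_sg$ is at distance at least $c\eta$ from $\mathcal R$. To see this, rescale by a power of two so that $\eta\in[1,2)$. The differences of points of $\mathcal R$ in a fixed closed ball form a compact set of rational vectors. By Assumption 1, this set is disjoint from the compact set $\{v\in U:\sigma/2\le\|v\|_1\le2G\}$.

The process $P\bar w_s$ is a martingale. By Lemma 1 and $P_{ii}\ge\frac12$, each pair followed adds conditional variance at least $c\eta^2$. The total displacement is at most $C\eta$, so $cn\beta\le C$. Let $n\to\infty$. □

**Epochs.** Start between two moves of a round that is regular so far. Let $y_0$ be the aggregate and put $h=u|y_0|$. Suppose that $\eta_rG\le\varepsilon h$, where $\varepsilon$ is a sufficiently small constant. Write $y-y_0=Z+D$, where $D$ sums the conditional means of the moves and $Z$ is a martingale.

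The *epoch* ends as soon as $\|Z\|_2\ge16h$, or $|D|\ge h$, or it is *interrupted*. An interruption is a loss of regularity or the start of a promising round. Expectations below are conditional on the start of the epoch. Let $J$ be the expected total flux of the epoch, and let $J_i$ be its part in coordinate $i$. Put $V_i=\mathbb EZ_i^2$ at the end of the epoch, and $V=\sum_iV_i$.

Before the end, $|y-y_0|\le17h\le\frac{17}{64}|y_0|$. Regularity then gives $|\bar w_r|/|y_0|\in[\frac{47}{67},\frac{81}{61}]$. Hence all inputs to $Q$, including earlier ones in the current round, have norms in $[0.65,1.42]\cdot|y_0|$. All gaps thus lie in $(0.3h,1.5h]$. Let $\gamma$ and $\Delta$ be the smallest and largest powers of two in this interval. Up to and including the last move,
$$\|Z\|_2\le17.5h,\qquad |D|\le(1+\varepsilon)h.\tag{2}$$
At most two gradient steps are only partly inside the epoch. So Assumption 1 gives, on every path,
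$$\|PD\|_2\le2\varepsilon h,\qquad \max_i\,(\text{flux in coordinate } i)\le10^{-5}(\text{total flux})+2\varepsilon h.\tag{3}$$

**Lemma 4.** *The epoch ends almost surely, and*
$$J\le2100h,\qquad J_i\le0.022h,\qquad\mathbb E|D|\le0.022h,\qquad V_i\le11h^2 .$$
*The sum $\rho$ of the step sizes of the rounds that start in the epoch satisfies $\mathbb E\rho\le Ch$.*

*Proof.* We may truncate the epoch after finitely many moves and then pass to the limit.

*Flux creates variance.* Put $\Psi(y)=\max_iq_\gamma(y_i)\in[0,\gamma^2/4]$. For a move that takes $y$ to $y+te_i$, let
$$f(t)=\Psi(y+te_i)-\Psi(y)+t^2 .$$
The function $f$ is convex, $f(0)=0$, and its subgradients at $0$ lie in $[-\gamma,\gamma]$. Hence every move has $\mathbb Ef(t)\ge-\gamma\varphi$.

Call a move *calm* if beforehand $\Psi(y)\le\zeta:=\alpha\gamma^2/6$, and *rough* otherwise. In a calm move, $y_i$ is within $2\zeta/\gamma$ of $\gamma\mathbb Z$. Since $q_\gamma(t)\ge\gamma|t|-t^2$, we get $f(t)\ge\gamma|t|-3\zeta$. A local move has $t\in\alpha\gamma\mathbb Z$, so $f(t)\ge\gamma|t|/2$, also when $t=0$. Downlink moves have $\varphi=0$. Thus every calm move has $\mathbb Ef(t)\ge\gamma\varphi/2$. Summing over the moves,
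$$\frac\gamma2J\le\frac{\gamma^2}4+\mathbb E\sum t^2+\frac{3\gamma}2J_{\rm rough},\qquad \mathbb E\sum t^2\le V+\varepsilon hJ,\tag{4}$$
where $J_{\rm rough}$ is the expected flux of the rough moves.

Consider a round inside the epoch that contains a rough move. If $\Psi(\bar w_r)>\zeta/2$, some downlink move has conditional variance at least $\alpha^2\zeta/2$. Otherwise some coordinate of $y$ changes by at least $\zeta/(2\gamma)$ in at most $K(E+1)$ moves, so the round has $\sum t^2\ge ch^2$. The expected number of such rounds is therefore at most $Ch^{-2}\,\mathbb E\sum t^2$.

There are at most two partial rounds, and each round has flux at most $E\varepsilon h$. Hence $J_{\rm rough}\le C\varepsilon(h+J)$. Inserting this in (4) and using (2),
$$J\le\gamma/2+2V/\gamma+C\varepsilon(h+J)\le2043h+C\varepsilon(h+J).$$
For small $\varepsilon$ this gives $J\le2100h$. The bounds on $J_i$ and $\mathbb E|D|$ follow from (3).

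*Duration.* No round $r$ that starts before the end is promising. By Lemma 1, rounds $r$ and $r+1$ together have conditional expected flux at least $c\eta_{r+1}$. Sum over these $r$. Each move is counted at most twice, at most two rounds extend past the end, and $\sum(\eta_r-\eta_{r+1})\le\varepsilon h/G$. So $\mathbb E\rho\le Ch$. Since $T_r\to\infty$, the epoch ends almost surely.

*One coordinate receives little variance.* Let $x^k$ be the copies and $\omega_k$ their weights. Put
$$L_i=\sum_k\omega_k\psi_\Delta(x_i^k)-y_i^2\ge0.$$
At the start, regularity gives $L_i\le(3\cdot\frac{64}{61}h)^2+\Delta^2/4\le10.5h^2$. Aggregation does not increase $L_i$, because $\psi_\Delta$ is convex.

Suppose a move adds $s$ to a coordinate $x$ of a copy and rounds it. The expected change of $\psi_\Delta(x)$ is $\psi_\Delta(x+s)-\psi_\Delta(x)\le2xs+s^2+\Delta|s|$. Regularity also gives $|x-y_i|\le6u|\bar w_r|\le8h$. So the expected change of $L_i$ is at most
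$$\varphi\,(2|x-y_i|+|s|+\Delta)-\operatorname{Var}t\ \le\ 20h\varphi-\operatorname{Var}t .$$
Summing gives $V_i\le10.5h^2+20hJ_i\le11h^2$. □

**Lemma 5.** *Let $y_1$ be the aggregate at the end of the epoch, and put*
$$\chi=\log\frac{H(y_1)}{H(y_0)}+\mathbf 1\{\text{interrupted}\}.$$
*Then $|\chi|\le2$ and $\mathbb E\chi\ge c_1:=10u^2/(d+1)$.*

*Proof.* Put $n=\sqrt{H(y_0)}$, so that $64h\le n\le\sqrt{d+1}\,h/u$. Let $X=y_1-y_0$. The function $\sqrt H$ is a norm, and (2) and (3) give
$$\sqrt{H(X)}\le17.5\sqrt2\,h+(1+3\varepsilon)h\le\tfrac37n.$$
This proves $|\chi|\le2$.

Let $j$ index a largest coordinate of $y_0$ in absolute value, and put $M=P+(64u)^2e_je_j^\top$. Then $\|M\|_2\le2$, and $x^\top Mx\le H(x)$ with equality at $y_0$. Set $a=y_0^\top MX/n^2$ and $s^2=X^\top MX/n^2$, so that $|a|\le s\le3/7$. Apply the power series of $\log(1+z)$ to a complex number $z$ with real part $a$ and modulus $s$:
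$$\log\frac{H(y_1)}{H(y_0)}\ge\log(1+2a+s^2)\ge2a+s^2-2a^2-\frac{2s^3}{3(1-s)}\ge2a+\frac{s^2}2-2a^2.$$

Let $\pi$ be the probability of interruption. Each move changes one coordinate, so $Z$ has diagonal covariance. We bound the three terms for small $\varepsilon$.

- By Lemma 4, $\Pr(|D|\ge h)\le0.022$, so $V\ge256(0.978-\pi)h^2$. Also $\mathbb E\|PZ\|_2^2=\sum_iP_{ii}V_i\ge V/2$. With (3), this gives $n^2\,\mathbb Es^2/2\ge(62-64\pi)h^2$.
- We have $\mathbb EZ=0$ and $(64u)^2|y_0|\le64h$. Hence $2n^2\,\mathbb Ea\ge-4\varepsilon hn-128hJ_j\ge-3h^2$.
- Since $\|My_0\|_2^2\le2n^2$, we have $\mathbb E(y_0^\top MZ)^2/n^2\le2\max_iV_i\le22h^2$. Also $\mathbb E(y_0^\top MD)^2/n^2\le\mathbb ED^\top MD\le0.03h^2$. Hence $2n^2\,\mathbb Ea^2\le2(\sqrt{22}+\sqrt{0.03})^2h^2\le48h^2$.

Therefore $\mathbb E\chi\ge(10-64\pi)h^2/n^2+\pi\ge10h^2/n^2\ge c_1$. □

**Proof of Theorem 1.** *Upper bound.* By Lemma 2(i), for large $k$, the probability that $|\bar w_r|>k^22^k$ for some $r$ with $T_r\le2^k$ is $O(k^{-2})$. The Borel–Cantelli lemma gives, almost surely,
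$$|\bar w_r|=O(T_r\log^2T_r).\tag{5}$$

*Escape from a large model.* Suppose $|\bar w_{r_0}|\ge B\eta_{r_0}$. Run consecutive epochs from round $r_0$, and index their quantities by $j\ge0$. Halt at an interruption, or before an epoch whose starting potential satisfies
$$\log H_j<\log H_0+c_1j/2-B_1.\tag{6}$$
Every epoch that is run has $h_j\ge c\,e^{-B_1/2}e^{c_1j/4}B\eta_{r_0}$. So Lemmas 4 and 5 apply once $B$ is large in terms of $B_1$.

Set $\chi_j=1$ after halting. By Lemma 5 and the Azuma–Hoeffding inequality, we can fix $B_1$ so that halting by (6) has probability at most $1/4$. By Lemmas 2(ii) and 4, halting by irregularity has probability at most
$$C\,\mathbb E\sum_{j\text{ run}}\frac{\eta_{r_0}\rho_j}{h_j^2}\le C\,\mathbb E\sum_{j\text{ run}}\frac{\eta_{r_0}}{h_j}\le\frac{Ce^{B_1/2}}B\le\frac14$$
for large $B$. Thus, with probability at least $1/2$, either a promising round occurs or we never halt.

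*The rate.* Suppose we never halt. Then $j=O(\log h_j)$. The martingale $\sum_{i<j}(\chi_i-\mathbb E[\chi_i\mid\text{past}])$ is almost surely $o(j)$, and the conditional means are positive. Hence $\max_{i\le j}h_i\le h_je^{o(j)}=h_j^{1+o(1)}$.

By Lemma 4, Markov's inequality and Borel–Cantelli, $\rho_j\le j^2h_j$ for all large $j$. If round $r$ starts in epoch $j$, then
$$T_r\le T_{r_0}+\sum_{i\le j}\rho_i\le|\bar w_r|^{1+o(1)}.$$
Together with (5), this proves the limit in (b) and shows that $j=O(\log T_r)$.

*Exceptional rounds.* Still supposing that we never halt, consider a round that violates the last assertion of (b). Let $z$ be its nearest grid point. If $|\bar w_r-z|>\nu|\bar w_r|$, some downlink move has variance at least $c\nu^2h_j^2$. Otherwise $z$ is unanimous, and $z\notin\mathcal M$ by Lemma 1. Then, with probability at least $2^{-d}$, the first client receives $z$ and rounds it again, with a move of variance at least $ch_j^2$.

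By (2), each epoch therefore contains at most $C_\nu$ exceptional rounds in expectation. Almost surely, epoch $j$ contains at most $j^2$ of them for all large $j$. The total is $O(j^3)=O(\log^3T_r)$. It suffices to apply this to rational $\nu$.

*Conclusion.* Let $\mathcal A$ be the event that (a) or (b) occurs. Lemma 3 and the preceding steps give $\Pr(\mathcal A\mid\mathcal F_r)\ge c_0/2$ for every $r$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal A}$. Hence $\Pr(\mathcal A)=1$. □

**Proof of Corollary 1.** The $F_k$ are constant along $U^\perp$. Their gradients are continuous, and they have no common zero because $\Gamma>0$. By convexity and coercivity, $\|\nabla F\|_1$ is bounded away from zero outside a compact subset of $U$. So $\inf_w\max_k\|\nabla F_k(w)\|_1>0$. Since $\|g\|_1\le G$, every point is active for a suitable $\sigma$, and Theorem 1(b) holds almost surely.

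None of the finitely many directions in $\mathcal R$ lies in $U^\perp$. Hence $F(z)\ge c|z|-C$ on $\mathcal R$. Also $F$ is $G$-Lipschitz for $|\cdot|$. Taking $\nu$ small shows that $F(\bar w_s)$ is of order $|\bar w_s|$ in all late rounds that are not exceptional. □

## B Proofs of Theorem 2

If all margins $\langle b,z\rangle$ are at least 1, then $z$ is unanimous. Otherwise a minibatch made of copies of one violating $b$ has gradient $-b$. So Assumption 2 holds.

**Proof of (b).** No point of $\mathcal M$ is unanimous, so the run runs away. Since $\mathcal R$ has finitely many directions, all rational, $|\langle b,z\rangle|\ge c|z|$ for all $b$ and all $z\in\mathcal R$. A large active $z$ therefore has a margin at most $-c|z|$, so $F(z)\ge c|z|$. Conclude as in Corollary 1. □

For (a), fix an integer separator $m$ with $|m|<2^{W-1}$.

**Lemma 6.** *Let $S=|\bar w_r|$ be large enough. With conditional probability at least $c$, the run reaches either a promising round, or a model $\bar w$ with $|\bar w|\ge cS$ and a coordinate $j$ such that $m_j\bar w_j>0$ and $|\bar w_j|\ge c|\bar w|$.*

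*Proof.* Let $r'$ be the first round with $T_{r'}-T_r\ge\Lambda S$, for a constant $\Lambda$. We may assume that a promising round occurs by $r'$ with probability below $1/2$. By Lemma 1, the expected flux between $r$ and $r'$ is then at least $c\Lambda S$. Every gradient satisfies $\langle m,-g\rangle\ge c\|g\|_1$. So, for large $\Lambda$,
$$\mathbb E\langle m,\bar w_{r'}\rangle\ge-\|m\|_1S+c\Lambda S\ge S.$$
By Lemma 2(i), after the copies leave the cube of radius $2^{e-1}\ge S$, they leave the cube of radius $2^e$ by round $r'$ with conditional probability at most $C\Lambda S/2^e$. Multiplying these bounds over $e$ gives $\mathbb E|\bar w_{r'}|^2\le CS^2$.

The Cauchy–Schwarz and Chebyshev inequalities now show that, with probability at least $c$, both $\langle m,\bar w_{r'}\rangle\ge S/2$ and $|\bar w_{r'}|\le CS$. Choose $j$ to maximize $m_j\bar w_{r',j}$. □

**Lemma 7.** *From a large enough model $\bar w$ as in Lemma 6, the run settles with probability at least $c$.*

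*Proof.* Let $\Delta$ be the power of two in $[|\bar w|,2|\bar w|)$, and put $v=\Delta m$. Reflect coordinates so that $\bar w\le v$. Every point $x$ of the box $[\bar w,v]$ has $|x_j|\ge c\Delta$ and $|x|\le(2^{W-1}-1)\Delta$. So there is a power of two $\gamma\ge c\Delta$ such that all points within $2\gamma$ of the box have gaps in $[\gamma,\Delta]$. In particular, $v$ lies on all of these grids.

Put $\zeta=\alpha\gamma/4$ and $p=\zeta/\Delta\ge c$. Since $\bar w$ is large, we may assume that $\eta_0G<p\gamma$ and that all margins of $v$ are at least 1. At the start of each round, let $z$ be the largest point of $\gamma\mathbb Z^d$ with $z\le\bar w+\zeta$ coordinatewise.

*A rule for the roundings.* Call a move *obedient* if it rounds up when that has probability at least $p$, and rounds down otherwise. A local move that rounds up a coordinate currently below $v_i$ also counts as obedient. Whatever clients and batches are drawn, a round is entirely obedient with probability at least $p^{dK(E+1)}$.

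An obedient rounding lowers its input by less than $\zeta$. Since $\eta_0G<p\gamma\le\zeta$, induction shows the following along obedient rounds. Downlinks lie in $[z,v]$. Local steps never decrease a coordinate and never pass $v$. The point $z$ never decreases, and all inputs to $Q$ stay within $2\gamma$ of the initial box.

Call an obedient round *productive* if some client returns a model other than $z$. After such a round, $\bar w_i\ge z_i+3\zeta$ for some $i$. From then on, all obedient downlinks have $i$th coordinate at least $z_i+\gamma$. So $z$ strictly increases within a bounded number of rounds. Since $z\le v$, at most $C$ productive rounds can occur before the first disobedient move.

It remains to prove the following claim, which we then apply $C+1$ times. From any state reached obediently, with probability at least $c$, the run either settles or stays obedient through the next productive round.

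*Proof of the claim.* While all clients receive and keep $z$, the server's model follows the deterministic sequence $z+\lambda^s(\bar w-z)$. Let $s^*\le\infty$ be the first $s$ at which the obedient downlink differs from $z$. If round $s^*$ is reached, it is productive with probability at least $c$. For $s<s^*$, all downlinks equal $z$ with probability at least $\max(p,1-\lambda^s)^{dK}$. The product of these bounds is at least $c$.

Given that all downlinks equal $z$, let $e_s$ be the probability that some local step changes $z$. Let $f_s$ be the probability that the round is productive, and let $\eta$ be its step size. We show that $f_s\ge ce_s$.

- If some batch at $z$ produces a gap whose grid does not contain $z$, then $f_s\ge c$.
- If there is no such batch and $z$ is unanimous, then $e_s=0$.
- Otherwise $e_s\le C\eta/\gamma$, and some $b$ has $\langle b,z\rangle<1\le\langle b,v\rangle$. So some coordinate has $b_i>0$ and $z_i<v_i$. A batch of copies of $b$ rounds this coordinate up with probability at least $\eta b_i/\Delta$. Hence $f_s\ge c\eta/\gamma$.

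Sum over the first round in which $z$ changes. With probability at least $c$, either that round is productive or the clients keep $z$ forever. In the second case the run is bounded, so it settles by Theorem 1. □

**Proof of (a).** By Lemmas 6 and 7, $\Pr(\text{settle}\mid\mathcal F_r)\ge c$ whenever $|\bar w_r|$ is large enough. On the runaway event, Lévy's zero–one law forces this conditional probability to tend to 0. So that event has probability zero. By Theorem 1, the run settles at a unanimous model, whose loss is zero. □

## C Proofs of Proposition 1

Put $\Delta=uR$ and $\Phi(x)=\|x-w^*\|_2^2+\sum_iq_\Delta(x_i)$. This function is convex. Clipping does not increase it, because $\pm R\in\Delta\mathbb Z$. Rounding preserves its expectation, because all gaps divide $\Delta$. So a local step from $x$ to $x'$ satisfies
$$\mathbb E\,\Phi(x')\le\Phi(x)-2\eta_r\big(F_k(x)-F_k(w^*)\big)+\eta_r^2G^2+\eta_r\Delta G.$$
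Condition on the start of the round. Before each step, $\|\mathbb Ex-\bar w_r\|_2\le(E-1)\eta_rG$, since rounding is unbiased. Jensen's inequality gives $\mathbb EF_k(x)\ge F_k(\bar w_r)-(E-1)\eta_rG^2$. Sum over the steps, average over the clients, and use the convexity of $\Phi$:
$$\mathbb E[\Phi(\bar w_{r+1})\mid\mathcal F_r]\le\Phi(\bar w_r)-(1-\lambda)E\eta_r\Big[2\big(F(\bar w_r)-F(w^*)\big)-\Delta G-2E\eta_rG^2\Big].$$
Summing over $r<n$ proves the bound. □

## D Limitations

The theorems are asymptotic. We do not estimate when the runaway begins, and this can take very long when $K/(1-\lambda)$ or $W$ is large. Our results therefore do not conflict with the 200-round experiments of [1], and we ran no experiments ourselves. The constant $10^5$ in Assumption 1 is not optimized, and it restricts the theorems to large blocks. As in the analysis of [1], only the weights are quantized. We treat a single block, without weight decay or adaptive preconditioning.
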